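\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newenvironment{Proof}{\par\noindent{\bf\underline{Proof}.}\ }{~~\rule{1mm}{2mm}\par\medskip}

\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The regulator problem for the strongly damped wave equation with Dirichlet boundary control: a short route to the feedback and to the Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite horizon regulator problem for $v''=\Delta v+\Delta v'$ in a smooth bounded domain, with square integrable Dirichlet controls. The cost is the sum of the squared $L^2$ norms of $v$ and of the control. Pandolfi wrote this equation as a heat equation with memory and proved that the optimal control is a feedback, given by an operator which solves a Riccati equation on a time dependent state space.

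We give a short and self-contained proof. It rests on an exact formula for the difference between the costs of two controls which start to act optimally at two different times. Neither the solution of the controlled equation nor the optimal control has to be differentiated. The proof shows also that the value function is of class $C^1$ along every trajectory with continuous control, whatever the initial state.
\end{abstract}

\medskip
\textbf{2020 Mathematics Subject Classification.} Primary 49N10. Secondary 45D05, 93C20.

\section{Introduction}

Let $T>0$ and let $\Omega$ be a bounded domain with smooth boundary. We work in the real spaces $H=L^2(\Omega)$ and $U=L^2(\partial\Omega)$. The control system is
\begin{subequations}\label{problem}
\begin{equation}\label{wave}
v''=\Delta v+\Delta v'\ \mbox{ in }\Omega\times(0,T),\qquad v(0)=v_0,\quad v'(0)=v_1,\quad v_{|\partial\Omega}=u,
\end{equation}
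and the regulator problem is
\begin{equation}\label{cost0}
\min_{u\in L^2(0,T;U)}\int_0^T\left[\|v(t)\|_H^2+\|u(t)\|_U^2\right]\dd t .
\end{equation}
\end{subequations}

Pandolfi~\cite{P} interprets~(\ref{wave}) as a heat equation with memory. The state at time $t$ contains the history on an interval of length $t$, and so it belongs to a space $X_t$ which changes with $t$. The state equation has the form $S'=\cA_tS+\cB_tu$ and the optimal cost from the state $S$ is a quadratic form $\la P(t)S,S\ra$. The main theorem of~\cite{P} (equations~(74) and~(75) there) is as follows.
\begin{enumerate}
\item For every initial time and state, the unique optimal control is the feedback $u(t)=-\cB_t^*P(t)S(t)$. The operator $\cB_t^*P(t)$ is bounded on $X_t$.
\item The operator $P$ has a two-sided derivative in a weak sense, $P(T)=0$, and for $S\in\Dom\cA_t$ with first component $\hat v$ we have
\[
\la P'(t)S,S\ra+2\la P(t)S,\cA_tS\ra-\|\cB_t^*P(t)S\|^2+\|\hat v\|^2=0 .
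\]
\end{enumerate}

Our purpose is a simpler proof of this theorem, in the same spaces and under the same assumptions. No result of~\cite{P} or of Riccati theory is used. Besides elementary functional analysis, we need only the eigenfunction basis of the laplacian and the classical regularity~(\ref{G}) of harmonic extensions. The earlier proofs and the sources of the ideas are discussed in Sect.~\ref{secCOMP}, after the argument has been seen.

\subsection{Outline of the results}

\subsubsection*{Step 1: the memory acts through a single vector}
The future of $v$ depends on $S\in X_t$ only through a pair of vectors $\pi_tS$. This pair evolves in a fixed space, according to an autonomous system which we solve by separation of variables (Theorem~\ref{teoSOL}).

\subsubsection*{Step 2: continuity of the optimal pair}
The optimal pair is obtained from the usual Fredholm equation. It is jointly continuous in the current time, the initial time and the initial datum (Theorem~\ref{teoOPT}). This is all the regularity we need.

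\subsubsection*{Step 3: two comparisons of costs}
We follow a given continuous control up to time $t$ and we act optimally afterwards. The comparison of two values of $t$ gives the derivative of the value function along the trajectory (Theorem~\ref{teoDISS}). The comparison of two horizons gives its partial derivative in time (Theorem~\ref{teoV}). Both results hold for every initial state.

\subsubsection*{Step 4: the feedback and the Riccati equation}
Statement~1 follows by an integration (Theorem~\ref{teoFEED}). Statement~2, with an explicit formula for $P'$, follows from the chain rule (Theorem~\ref{teoRICC}).

\section{The solutions of~(\ref{wave}) and the state of the system}\label{secSOL}

Let $A$ be the laplacian with domain $H^2(\Omega)\cap H^1_0(\Omega)$ and let $\{e_n\}$ be an orthonormal basis of $H$ with $Ae_n=-\lambda_ne_n$, $0<\lambda_n\to+\infty$. We put $H_{-1}=(\Dom A)'$, with norm $\|A^{-1}\cdot\|_H$. Let $D$ be the harmonic extension of boundary data and fix $\sigma\in(3/4,1)$. It is classical that $D\in\cL(U,H^{1/2}(\Omega))$ and that $H^{1/2}(\Omega)$ is continuously embedded in $\Dom(-A)^{1-\sigma}$ (see~\cite{F,LM}). Hence
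\begin{equation}\label{G}
G=(-A)^{1-\sigma}D\in\cL(U,H).
\end{equation}
The boundary control enters through $B=-AD=(-A)^\sigma G$, whose adjoint is $B^*=G^*(-A)^\sigma$, defined on $\Dom(-A)^\sigma$. The letter $M$ denotes constants which depend only on $\Omega$, $T$ and $\sigma$.

Formally, $w=v'-\Delta v-v$ solves $w'=-v-w$ when $v$ solves~(\ref{wave}). The elimination of $w$ gives an equation with memory, which is studied in~\cite{P} from any initial time $\tau$ and any initial state
\[
S=(\hat v,\xi,\hat y)\in X_\tau=H\times L^2(0,\tau;H)\times H_{-1}.
\]
Here $\xi(r)$ plays the role of $v(\tau-r)$. The equation is
\begin{equation}\label{memory}
\begin{split}
v'(t)={}&(A+I)v(t)-\int_\tau^te^{-(t-r)}v(r)\dd r+Bu(t)\\
&+e^{-(t-\tau)}\Big[\hat y-\int_0^\tau e^{-r}\xi(r)\dd r\Big],\qquad v(\tau)=\hat v .
\end{split}
\end{equation}

\begin{Definition}{\rm
Let $u\in L^2(\tau,T;U)$. A solution of~(\ref{memory}) is a function $v\in L^2(\tau,T;H)$ whose coefficients $\la v(t),e_n\ra$ are absolutely continuous and solve the scalar problems obtained by testing~(\ref{memory}) with $e_n$. The solution of~(\ref{wave}) is that of~(\ref{memory}) with $\tau=0$, $\hat v=v_0$ and $\hat y=v_1-v_0-\Delta v_0$.
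}\end{Definition}

These are the solutions of~\cite{P}: the Volterra equation~\cite[(21)]{P}, tested with $e_n$, is the variation of constants form of the same scalar problem. The data of~(\ref{wave}) admitted in~\cite{P} satisfy $v_0\in H^{1/2+\epsilon}(\Omega)$ and $v_1\in H_{-1}$, and $\Delta v_0$ means $A(v_0-D(v_{0|\partial\Omega}))$. So they give $\hat y\in H_{-1}$.

We introduce the fixed space $E=H\times H_{-1}$ and the surjections
\[
\pi_\tau\in\cL(X_\tau,E),\qquad \pi_\tau S=\Big(\hat v,\ \hat y-\int_0^\tau e^{-r}\xi(r)\dd r\Big).
\]
Let $\hat x=(\hat v,\hat w)=\pi_\tau S$ and
\begin{equation}\label{w}
w(t)=e^{-(t-\tau)}\hat w-\int_\tau^te^{-(t-r)}v(r)\dd r,\qquad x(t)=(v(t),w(t)).
\end{equation}
Then, coefficient by coefficient,~(\ref{memory}) is equivalent to
\begin{equation}\label{reduced}
x'=\bA x+(Bu,0),\quad x(\tau)=\hat x,\qquad
\bA=\begin{bmatrix}A+I&I\\-I&-I\end{bmatrix}.
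\end{equation}

\subsection{A representation of the solutions}

On the $n$-th coefficients $\bA$ acts as the matrix $\bA_\lambda=\left[\begin{smallmatrix}1-\lambda&1\\-1&-1\end{smallmatrix}\right]$, $\lambda=\lambda_n$. Let $(z_\lambda(t),g_\lambda(t))$ be the first row of $e^{t\bA_\lambda}$. The eigenvalues $-\alpha$, $-\beta$ of $\bA_\lambda$ satisfy $\alpha+\beta=\alpha\beta=\lambda$. For $\lambda\geq8$ they are real and, with $\alpha<\beta$, we have $\lambda/2\leq\beta\leq\lambda$, $1\leq\alpha\leq2$, $\beta-\alpha\geq\lambda/2$ and
\[
z_\lambda(t)=\frac{(\beta-1)e^{-\beta t}-(\alpha-1)e^{-\alpha t}}{\beta-\alpha},\qquad
g_\lambda(t)=\frac{e^{-\alpha t}-e^{-\beta t}}{\beta-\alpha}.
\]
Only finitely many $\lambda_n$ are less than $8$. So, for every $\lambda=\lambda_n$ and $t\in[0,T]$,
\[
|z_\lambda(t)|\leq M\big(e^{-\lambda t/2}+\lambda^{-1}\big),\qquad|g_\lambda(t)|\leq M\lambda^{-1}.
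\]
Therefore $Z(t)e_n=z_{\lambda_n}(t)e_n$ and $Y(t)e_n=g_{\lambda_n}(t)e_n$ define operators $Z(t)=Z(t)^*\in\cL(H)$ and $Y(t)\in\cL(H_{-1},H)$ which are uniformly bounded and strongly continuous. The function
\[
h(t;\hat x)=Z(t)\hat v+Y(t)\hat w
\]
is then continuous from $[0,T]\times E$ to $H$. Moreover $\lambda^\sigma|z_\lambda(t)|$ is at most $Mt^{-\sigma}$, and it tends to zero for $\lambda\to+\infty$, uniformly on compact subsets of $(0,T]$. Hence $(-A)^\sigma Z(t)$ and $K(t)=(-A)^\sigma Z(t)G$ are norm continuous on $(0,T]$ and
\begin{equation}\label{sing}
\|(-A)^\sigma Z(t)\|+\|K(t)\|\leq Mt^{-\sigma}.
\end{equation}
In particular $K$ is integrable. By Young's inequality, the mutually adjoint convolutions
\[
(\Lambda u)(t)=\int_0^tK(t-r)u(r)\dd r,\qquad(\Lambda^*\phi)(t)=\int_t^TK(r-t)^*\phi(r)\dd r
\]
map $L^2$ to $L^2$ and $L^\infty$ to the continuous functions, with norms at most $\|K\|_{L^1(0,T)}$. Controls on $(\tau,T)$ are extended by zero to $(0,\tau)$. Note that $(\Lambda^*\phi)(t)$ depends only on the restriction of $\phi$ to $[t,T]$.

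\begin{Theorem}\label{teoSOL}
Let $S\in X_\tau$, $\hat x=\pi_\tau S$ and $u\in L^2(\tau,T;U)$.
\begin{enumerate}
\item Eq.~(\ref{memory}) has the unique solution
\begin{equation}\label{voc}
v(t)=h(t-\tau;\hat x)+(\Lambda u)(t).
\end{equation}
If $u$ is bounded then $x\in C([\tau,T];E)$.
\item If $u=0$ and $\hat x\in\Dom A\times H$ then $x\in C^1([\tau,T];E)$ and $x'(\tau)=\bA\hat x$.
\end{enumerate}
\end{Theorem}
\begin{Proof}
The right side of~(\ref{voc}) belongs to $L^2(\tau,T;H)$, and its $n$-th coefficient is the first line of the variation of constants formula for the $n$-th $2\times2$ system in~(\ref{reduced}). If $u$ is bounded then $v$ is continuous, and so is $w$ by~(\ref{w}).

In the second statement $\bA\hat x\in E$. Let $\tilde x\in C([\tau,T];E)$ be the solution with this initial datum and $u=0$. Then $x(t)=\hat x+\int_\tau^t\tilde x(r)\dd r$, since this holds for each coefficient.
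\end{Proof}

System~(\ref{reduced}) is autonomous and uniquely solvable. So its solutions with bounded controls can be restricted, concatenated and translated in time.

\subsection{The state and its projection}

For a bounded control, the state of~\cite{P} at time $t\geq\tau$ is
\[
S(t)=\big(v(t),\xi_t,e^{-(t-\tau)}\hat y\big)\in X_t,\qquad
\xi_t(r)=\begin{cases}v(t-r)&0<r<t-\tau,\\ \xi(r-t+\tau)&t-\tau<r<t.\end{cases}
\]
From~(\ref{w}) we see that $\pi_tS(t)=x(t)$. The operators of the state equation are
\begin{gather*}
\cA_tS=\Big((A+I)\hat v-\int_0^te^{-r}\xi(r)\dd r+\hat y,\ -\xi',\ -\hat y\Big),\qquad\cB_tu=(Bu,0,0),\\
\Dom\cA_t=\left\{(\hat v,\xi,\hat y)\in\Dom A\times H^1(0,t;H)\times H:\ \xi(0)=\hat v\right\}.
\end{gather*}
For $S\in\Dom\cA_0$ we read $\xi(0)=\hat v$ as the definition of $\xi(0)$. The adjoint $\cB_t^*$ is $B^*$ applied to the first component, and it is defined when this component belongs to $\Dom(-A)^\sigma$.

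If $S\in\Dom\cA_t$ then $\int_0^te^{-r}\xi'(r)\dd r=e^{-t}\xi(t)-\hat v+\int_0^te^{-r}\xi(r)\dd r$. Hence
\begin{equation}\label{intertw}
\pi_tS\in\Dom A\times H,\qquad\pi_t\cA_tS=\bA\pi_tS+\big(0,e^{-t}\xi(t)\big).
\end{equation}

\section{The regulator problems on $[\tau,T]$ and the continuity of the optimal control}

Problem~(\ref{problem}) is the case $\tau=0$ of
\[
W_\tau(S)=\min_{u\in L^2(\tau,T;U)}J_\tau(S;u),\qquad J_\tau(S;u)=\int_\tau^T\left[\|v(r)\|^2+\|u(r)\|^2\right]\dd r,
\]
where $v$ solves~(\ref{memory}). By~(\ref{voc}), the problem depends on $S$ only through $\hat x=\pi_\tau S$, and we write $W_\tau(S)=V(\tau,\hat x)$. The inner product and the norm of square integrable functions on $(\tau,T)$ are denoted $\la\cdot,\cdot\ra_\tau$ and $\|\cdot\|_\tau$.

Let $\chi_\tau$ be the multiplication by the characteristic function of $[\tau,T]$. The short proof of the next lemma is in Appendix~\ref{app}.

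\begin{Lemma}\label{lemFRED}
The operator $I+\Lambda\chi_\tau\Lambda^*$ is boundedly invertible in $C([0,T];H)$, and its inverse is a norm continuous function of $\tau\in[0,T]$.
\end{Lemma}

\begin{Theorem}\label{teoOPT}
For every $\tau\in[0,T]$ and $\hat x\in E$ there is a unique optimal control $u^+=u^+(\cdot;\tau,\hat x)$. Let $x^+=(v^+,w^+)$ be the corresponding solution. Then
\begin{equation}\label{optcond}
u^+=-\Lambda^*v^+\quad\mbox{on }[\tau,T].
\end{equation}
The functions $u^+(r;\tau,\hat x)$ and $x^+(r;\tau,\hat x)$ are linear in $\hat x$, bounded by $M\|\hat x\|$ and jointly continuous for $0\leq\tau\leq r\leq T$, $\hat x\in E$.
\end{Theorem}
\begin{Proof}
Put $f(r)=h(\max\{r-\tau,0\};\hat x)$ and $\phi=(I+\Lambda\chi_\tau\Lambda^*)^{-1}f$. As an element of $C([0,T];H)$, $f$ is linear in $\hat x$, bounded by $M\|\hat x\|$ and continuous in $(\tau,\hat x)$. By Lemma~\ref{lemFRED}, so is $\phi$. Define $v^+=\phi$ and $u^+=-\Lambda^*\phi$ on $[\tau,T]$, and $w^+$ by~(\ref{w}). These functions have the stated regularity, and $v^+=f+\Lambda u^+$ is the solution driven by $u^+$. Equality~(\ref{optcond}) gives
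\begin{equation}\label{orth}
\la v^+,\Lambda d\ra_\tau+\la u^+,d\ra_\tau=0\qquad\forall d\in L^2(\tau,T;U).
\end{equation}
So the cost of $u^++d$ exceeds that of $u^+$ by $\|\Lambda d\|_\tau^2+\|d\|_\tau^2$.
\end{Proof}

Let $(\tilde u^+,\tilde v^+)$ be the optimal pair of a second datum $\tilde x\in E$. We define the selfadjoint nonnegative operator $\Pi(\tau)\in\cL(E)$ by
\begin{equation}\label{Pi}
\la\Pi(\tau)\hat x,\tilde x\ra_E=\la v^+,\tilde v^+\ra_\tau+\la u^+,\tilde u^+\ra_\tau=\int_\tau^T\la v^+(r),h(r-\tau;\tilde x)\ra\dd r .
\end{equation}
The second equality is~(\ref{orth}) with $d=\tilde u^+$. So $V(\tau,\hat x)=\la\Pi(\tau)\hat x,\hat x\ra$. The \emph{Riccati operator}, i.e.\ the selfadjoint operator in $X_\tau$ with quadratic form $W_\tau$, is
\[
P(\tau)=\pi_\tau^*\,\Pi(\tau)\,\pi_\tau .
\]
We choose $\tilde x=\pi_\tau(\eta,0,0)=(\eta,0)$ in~(\ref{Pi}), with $\eta\in H$ arbitrary. This shows that the first component of $P(\tau)S$ is $\int_\tau^TZ(r-\tau)v^+(r)\dd r$. It belongs to $\Dom(-A)^\sigma$, by~(\ref{sing}) and because $(-A)^\sigma$ is closed. So we can apply $B^*$, and we find
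\begin{equation}\label{gain}
\cB_\tau^*P(\tau)S=(\Lambda^*v^+)(\tau),\qquad\|\cB_\tau^*P(\tau)S\|\leq M\|S\|\qquad\forall S\in X_\tau .
\end{equation}

\section{The dissipation equality}

The following result is the core of the proof.

\begin{Theorem}\label{teoDISS}
Let $\tau<T$, $S\in X_\tau$ and $u\in C([\tau,T];U)$. Then $t\mapsto W_t(S(t))$ belongs to $C^1([\tau,T])$ and
\begin{equation}\label{diss}
\frac{\mathrm d}{\mathrm dt}W_t(S(t))+\|v(t)\|^2+\|u(t)\|^2=\|u(t)+\cB_t^*P(t)S(t)\|^2 .
\end{equation}
\end{Theorem}
\begin{Proof}
For $t\in[\tau,T]$, let $u_t$ be the control which is equal to $u$ on $[\tau,t)$ and to $u^+(\cdot;t,x(t))$ on $[t,T]$. The corresponding solution $v_t$ is equal to $v$ on $[\tau,t]$ and to $v^+(\cdot;t,x(t))$ on $[t,T]$. Its cost is
\[
\Phi(t)=J_\tau(S;u_t)=\int_\tau^t\left[\|v(r)\|^2+\|u(r)\|^2\right]\dd r+W_t(S(t)).
\]
Put $p_t=\Lambda^*v_t$. By Theorem~\ref{teoOPT}, $v_t(r)$ is continuous in $(t,r)\in[\tau,T]^2$. Hence so is $p_t(r)$. Equalities~(\ref{optcond}) and~(\ref{gain}), at the initial time $t$, give
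\begin{equation}\label{pt}
u_t+p_t=0\ \mbox{ on }[t,T],\qquad p_t(t)=\cB_t^*P(t)S(t).
\end{equation}
Let $s<t$ and $d=u_t-u_s$. Then $v_t-v_s=\Lambda d$, so that
\[
\Phi(t)-\Phi(s)=\la v_t+v_s,\Lambda d\ra_\tau+\la u_t+u_s,d\ra_\tau=\la u_t+p_t,d\ra_\tau+\la u_s+p_s,d\ra_\tau .
\]
The function $d$ is zero before $s$. So, by~(\ref{pt}), the last inner product vanishes and the previous one reduces to an integral on $(s,t)$. On this interval $u_t=u$ and $d=u+p_s$. Therefore
\begin{equation}\label{twotimes}
\Phi(t)-\Phi(s)=\int_s^t\la u(r)+p_t(r),\,u(r)+p_s(r)\ra\dd r .
\end{equation}
The integrand is continuous in $(r,s,t)$. We divide by $t-s$ and we let either endpoint tend to the other. We get $\Phi'(t)=\|u(t)+p_t(t)\|^2$, a continuous function. This is~(\ref{diss}).
\end{Proof}

\subsection{The partial derivatives of the value function}

\begin{Theorem}\label{teoV}
The function $V$ is of class $C^1$ on $[0,T]\times E$, with
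\begin{equation}\label{dV}
\partial_tV(t,\hat x)=-\|v^+(T;t,\hat x)\|^2,\qquad\nabla_{\hat x}V(t,\hat x)=2\Pi(t)\hat x .
\end{equation}
\end{Theorem}
\begin{Proof}
Let $s<t$ and $\delta=t-s$. The system is autonomous, so $V(t,\hat x)$ is also the minimum cost on $[s,T-\delta]$ from $\hat x$. It follows that
\[
\int_{T-\delta}^T\|v^+(r;s,\hat x)\|^2\dd r\leq V(s,\hat x)-V(t,\hat x)\leq\int_0^\delta\big\|h\big(r;x^+(T;t,\hat x)\big)\big\|^2\dd r .
\]
The left inequality holds because $u^+(\cdot;s,\hat x)$ costs at least $V(t,\hat x)$ on $[s,T-\delta]$. For the right one, use the control which is optimal for the interval $[s,T-\delta]$ and zero afterwards.

Both integrands are jointly continuous in $(r,s,t)$, and $h(0;x^+(T;t,\hat x))=v^+(T;t,\hat x)$. We divide by $\delta$ and we let either of $s$, $t$ tend to the other. This gives the first formula in~(\ref{dV}), whose right side is continuous in $(t,\hat x)$ and has modulus at most $M\|\hat x\|^2$. As $\Pi$ is selfadjoint, $\|\Pi(t)-\Pi(s)\|\leq M|t-s|$. So the gradient $2\Pi(t)\hat x$ of the quadratic form $V(t,\cdot)$ is jointly continuous too.
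\end{Proof}

\section{The synthesis of the optimal control and the Riccati operator}

\subsection{The optimal control as a feedback}

We integrate~(\ref{diss}) and we use $W_T=0$. For every continuous control we obtain
\[
J_\tau(S;u)=W_\tau(S)+\int_\tau^T\|u(t)+\cB_t^*P(t)S(t)\|^2\dd t,
\]
with a continuous integrand. The optimal control is unique and continuous by Theorem~\ref{teoOPT}. Together with~(\ref{gain}), this proves the first part of the main theorem:

\begin{Theorem}\label{teoFEED}
The operators $\cB_t^*P(t)$ belong to $\cL(X_t,U)$, with norms bounded on $[0,T]$. For every $\tau\in[0,T)$ and $S\in X_\tau$, the optimal control and the corresponding state $S^+(t)$ satisfy
\[
u^+(t)=-\cB_t^*P(t)S^+(t),\qquad\tau\leq t\leq T .
\]
No other continuous control satisfies this feedback relation.
\end{Theorem}

\subsection{The derivative of $P$ and the Riccati equation}

The operators $P(t)$ act in different spaces. As in~\cite{P}, we compare them by truncating the history. Let
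\[
\cX=H\times C([0,T];H)\times H_{-1}.
\]
An element $S=(\hat v,\xi,\hat y)$ of $\cX$ gives a state in each $X_t$, by restriction of $\xi$ to $(0,t)$. The weak derivative of $P$ is the quadratic form
\[
\la P'(t)S,S\ra=\frac{\partial}{\partial t}\la P(t)S,S\ra_{X_t}.
\]
The derivative is two-sided, except at $0$ and $T$. Formula~(\ref{dP}) below involves only the values of $\xi$ on $[0,t]$. So $P'(t)$ is well defined on the states whose history is continuous on $[0,t]$, and in particular on $\Dom\cA_t$.

\begin{Theorem}\label{teoRICC}
The Riccati operator has the following properties.
\begin{enumerate}
\item The function $(t,S)\mapsto\la P(t)S,S\ra$ is of class $C^1$ on $[0,T]\times\cX$, and
\begin{equation}\label{dP}
\la P'(t)S,S\ra=-\|v^+(T;t,\pi_tS)\|^2-2e^{-t}\big\la P(t)S,(0,0,\xi(t))\big\ra .
\end{equation}
\item We have $P(T)=0$ and, for every $t\in[0,T]$ and $S=(\hat v,\xi,\hat y)\in\Dom\cA_t$,
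\begin{equation}\label{riccati}
\la P'(t)S,S\ra+2\la P(t)S,\cA_tS\ra-\|\cB_t^*P(t)S\|^2+\|\hat v\|^2=0 .
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{Proof}
The map $(t,S)\mapsto\pi_tS$ is of class $C^1$ from $[0,T]\times\cX$ to $E$, since its partial derivatives $(0,-e^{-t}\xi(t))$ and $\pi_t\in\cL(\cX,E)$ are continuous. By Theorem~\ref{teoV}, $\la P(t)S,S\ra=V(t,\pi_tS)$ is of class $C^1$ and, with $\hat x=\pi_tS$,
\[
\la P'(t)S,S\ra=\partial_tV(t,\hat x)-2\big\la\Pi(t)\hat x,(0,e^{-t}\xi(t))\big\ra .
\]
This is~(\ref{dP}).

Let now $t<T$ and $S\in\Dom\cA_t$. We add $2\la P(t)S,\cA_tS\ra=2\la\Pi(t)\hat x,\pi_t\cA_tS\ra$ to the last equality. By~(\ref{intertw}) the terms with $\xi(t)$ cancel:
\[
\la P'(t)S,S\ra+2\la P(t)S,\cA_tS\ra=\partial_tV(t,\hat x)+2\la\Pi(t)\hat x,\bA\hat x\ra .
\]
Let $x(\cdot)$ be the solution with $x(t)=\hat x$ and $u=0$. By the second statement of Theorem~\ref{teoSOL} and the chain rule, the right side is the right derivative of $r\mapsto V(r,x(r))$ at $r=t$. By~(\ref{diss}), this derivative is $\|\cB_t^*P(t)S\|^2-\|\hat v\|^2$, and~(\ref{riccati}) follows.

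Finally, $P(T)=0$ by~(\ref{Pi}), and $v^+(T;T,\hat x)=\hat v$. So~(\ref{riccati}) at $t=T$ is~(\ref{dP}).
\end{Proof}

The proof of the main theorem is complete.

\begin{Remark}{\rm
We relate~(\ref{dP}) to the derivative computed in~\cite[Sect.~5]{P}.
\begin{enumerate}
\item In~\cite{P}, $\la P'S,S\ra$ is the part of the derivative of $W$ along a trajectory which is not due to the increment of the state. Our form is the same. Indeed, if $S\in\Dom\cA_\tau$ and $u$ is continuous, then~(\ref{diss}) and~(\ref{riccati}) give
\[
\frac{\mathrm d}{\mathrm dt}W_t(S(t))\Big|_{t=\tau}=\la P'(\tau)S,S\ra+2\la P(\tau)S,\cA_\tau S\ra+2\la\cB_\tau^*P(\tau)S,u(\tau)\ra .
\]
\item In~\cite{P} the state is allowed to move while the incremental quotient of $P$ is computed. The $C^1$ property covers this case. If $S_j\to S$ in $\cX$ and $s_j\neq t_j$ both tend to $t$, then $[W_{t_j}(S_j)-W_{s_j}(S_j)]/(t_j-s_j)\to\la P'(t)S,S\ra$ by the mean value theorem.
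\item For $S\in\Dom\cA_t$ and $v^+=v^+(\cdot;t,\pi_tS)$, equalities~(\ref{Pi}),~(\ref{gain}) and~(\ref{riccati}) give
\[
\la P'(t)S,S\ra=-\|\hat v\|^2+\|(\Lambda^*v^+)(t)\|^2-2\big\la v^+,h(\cdot-t;\pi_t\cA_tS)\big\ra_t .
\]
This is the explicit expression in~\cite{P}, with two corrections. There the first term is printed with a plus sign, and the last term omits the third component of $\cA_tS$. Both corrections are required by the Riccati equation~\cite[(75)]{P}.
\end{enumerate}
}\end{Remark}

\section{Comparison with earlier work and concluding comments}\label{secCOMP}

A regulator problem for~(\ref{wave}) with controls of class $H^1$ in time was solved by Bucci~\cite{Bu}. Square integrable controls are treated in~\cite{LPT} and in the papers quoted there, which lead to nonstandard Riccati equations. The formulation~(\ref{memory}), the spaces $X_t$, the operators $\cA_t$ and $\cB_t$ and the theorem we have proved are due to Pandolfi~\cite{P}.

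The proof in~\cite{P} obtains a dissipation inequality with Dini derivatives and then splits the incremental quotient of the value function into eight terms. Their right and left limits are computed for initial states in $\Dom\cA_\tau$. This uses $L^p$ estimates of the incremental quotients of $Z$ and of the solution in spaces of fractional order, and a weak compactness argument. The feedback is then extended to all states by continuity. Here that analysis is replaced by the identity~(\ref{twotimes}) and by the two inequalities in the proof of Theorem~\ref{teoV}, which involve only integrals of continuous functions. The dissipation inequality is a consequence of~(\ref{diss}), now for every initial state. The finer regularity properties of the solutions proved in~\cite{P} are not needed.

Once~(\ref{reduced}) and~(\ref{sing}) are known, one could also appeal to the Riccati theory for parabolic boundary control~\cite{BDDM,LT}. This would move the work into the quoted theorems. Their proofs either differentiate the optimal evolution operator, or solve the Riccati equation by a fixed point argument and then verify optimality. The variational method is extended to systems with memory by Acquistapace and Bucci~\cite{AB1,AB2}. All these works address also the uniqueness of the solution of the Riccati equation, which is not part of the theorem in~\cite{P} and is not considered here.

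Several of our ingredients are known.
\begin{itemize}
\item Replacing an exponential memory by an additional variable is a classical device. For a recent use in a regulator problem, with a bounded control operator, see~\cite{SN}.
\item The optimality condition~(\ref{optcond}) and the formulas~(\ref{Pi}) and~(\ref{gain}) belong to the variational method of Lasiecka and Triggiani~\cite{LT}. Lemma~\ref{lemFRED} is a version of a known regularity result, obtained in~\cite{LT,P} by iterating Young's inequality. Equality~(\ref{diss}) has the form of the usual completion of the square, which is normally deduced from the Riccati equation.
\item The first formula in~(\ref{dV}) is the identity behind the Chandrasekhar equations. See Kailath~\cite{K73} and, in Hilbert spaces, Ito and Powers~\cite{IP}.
\item Identity~(\ref{twotimes}) can be seen as a finite difference relative of the Bellman--Krein formula for the variation of a Fredholm resolvent with an endpoint of the interval~\cite{Be}. The link between such resolvents and Riccati equations is classical~\cite{K69}. Families of Fredholm equations obtained by cutting the control at a variable time are used for the feedback control of Volterra equations in~\cite{HLY,PY}.
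\end{itemize}
The contribution of the present paper is the derivation of~(\ref{diss}) directly from~(\ref{twotimes}), before any equation for $P$ is known, and its combination with the factorization $P(t)=\pi_t^*\Pi(t)\pi_t$, which reduces the dependence of the state space on time to the single term $e^{-t}\xi(t)$.

\appendix
\section{The postponed proof of Lemma~\ref{lemFRED}}\label{app}

We write $L^2=L^2(0,T;H)$, $C=C([0,T];H)$ and $N_\tau=\Lambda\chi_\tau\Lambda^*$. The operator $N_\tau$ is bounded in both spaces, and it is selfadjoint and nonnegative in $L^2$. So, for $f\in C$, the equation $\phi+N_\tau\phi=f$ has a unique solution $\phi\in L^2$. We prove that $\phi\in C$.

Choose $\epsilon\in(0,T)$ such that $\|K\|_{L^1(0,\epsilon)}\|K\|_{L^1(0,T)}<1$. Split $\Lambda=\Lambda_0+\Lambda_1$, where the kernels of $\Lambda_0$ and $\Lambda_1$ are the parts of $K$ on $(0,\epsilon)$ and on $[\epsilon,T]$. Then
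\[
(I+\Lambda_0\chi_\tau\Lambda^*)\phi=f-\Lambda_1\chi_\tau\Lambda^*\phi .
\]
The right side belongs to $C$, because the convolution of a bounded kernel with a square integrable function is continuous. The operator $\Lambda_0\chi_\tau\Lambda^*$ has norm less than $1$ both in $L^2$ and in $C$. So the Neumann series which represents $\phi$ converges in $C$. Hence $I+N_\tau$ is a bounded bijection of $C$, and its inverse is bounded.

Finally, for $s<t$ we have $N_s-N_t=\Lambda(\chi_s-\chi_t)\Lambda^*$, and~(\ref{sing}) gives
\[
\|N_s-N_t\|_{\cL(C)}\leq M(t-s)^{1-\sigma}.
\]
Inversion is norm continuous on the invertible operators, and the lemma follows.~~\rule{1mm}{2mm}

\end{document}
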